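# THE TOPOLOGY OF THE FEASIBLE REGION OF A RECOURSE MODEL FOR STOCHASTIC COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin's recourse model for stochastic complementarity problems reduces to a semi-infinite program in $\mathbb R^n$ with constraints $x\ge0$, $x\circ F(x,\omega)\le0$. We ask what shapes its feasible region can have. If the components of $F$ are convex in $x$, the region has no homology in dimensions $k\ge n/2$ and its Betti numbers sum to at most $3^n$, however many scenarios there are. The base 3 is sharp. If $F(x,\omega)=M(\omega)x+q(\omega)$, the region is contractible for every $q$ exactly when the row-wise convex hull of the matrices $M(\omega)$ consists of semimonotone matrices. For at most $N$ symmetric positive definite matrices with condition numbers at most $\kappa>1$, reduced homology in dimension $k$ can occur exactly when $n\ge2k+1$ and $\min\{N,n-k\}>(\kappa+1)^2/(\kappa-1)^2$. Two such scenarios always give a contractible region if $\kappa\le3+2\sqrt2$. For any larger $\kappa$ they realize, in a suitable dimension, the homotopy type of every nonempty finite complex, even when they have a common solution.

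## 1. Introduction

The stochastic nonlinear complementarity problem asks for $x\in\mathbb R^n$ with

$$0\le x\perp F(x,\omega)\ge0,\qquad \omega\in\Omega\ \text{a.s.}\tag{1.1}$$

Such a vector rarely exists, and several substitutes are in use. Gürkan, Özge and Robinson [10] replace $F$ by its mean, Chen and Fukushima [7] minimize an expected residual, and Lin and Fukushima [14] add a nonnegative recourse variable to $F$ and minimize its expected cost. For a quadratic cost, Lin [13] eliminated the recourse variable and obtained

$$\min\ \theta(x):=\mathbb E\|u(x,\omega)\|^2\quad\text{s.t.}\quad x\ge0,\quad x\circ F(x,\omega)\le0,\ \ \omega\in\Omega\ \text{a.s.}\tag{1.2}$$

Here $u:=\max\{-F,0\}$ and $\circ$ is the componentwise product. He then proved that global minimizers of sampled penalty problems accumulate at solutions of (1.2).

When $F$ is affine in $x$, the objective $\theta$ is convex, so all the nonconvexity of (1.2) lies in its feasible region $\mathcal F$. It is observed in [13] that $\mathcal F$ is nonempty, and a condition is given for the level sets of $\theta$ in $\mathcal F$ to be bounded. In this paper we ask: *what shapes can $\mathcal F$ have, and how good must the data be to exclude holes and separate components?*

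Three lines of earlier work are close to this question.

- Problem (1.2) is a semi-infinite program with vanishing constraints in the sense of [1]. For finitely many such constraints, Dorsch, Shikhman and Stein [9] show, under a constraint qualification, that a cell is attached to the level set at each nondegenerate stationary point.
- Connectedness of the *solution set* of a deterministic linear complementarity problem has been related to matrix classes [6, 12].
- General bounds on the Betti numbers of sets defined by polynomial inequalities [2, 3, 15] grow with the number of inequalities. In (1.2) this number may be infinite.

We know of no study of the topology of $\mathcal F$ itself. Our answer has three parts.

- If the components of $F$ are convex, $\mathcal F$ is homotopy equivalent to a subcomplex of the $n$-cube. This determines the largest possible value of each Betti number within a factor $n$, with no dependence on the number of scenarios (Sections 2 and 3).
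- For affine $F$, we characterize the random matrices for which $\mathcal F$ is always contractible (Section 4).
- For affine $F$ with $\|M(\omega)-I\|\le\varepsilon<1$, we find the exact value of $\varepsilon$ at which homology of each dimension appears. With $N$ scenarios and $n$ unrestricted, the passage from contractible regions to all finite homotopy types takes place at $\varepsilon=1/\sqrt N$ (Section 5).

Section 6 draws consequences for the sampling and penalty method.

Throughout, $\Omega\subseteq\mathbb R^l$ is the support of the distribution and $F$ is continuous, so "a.s." may be read as "for all $\omega\in\Omega$". The elements of $\Omega$ are called scenarios. *Each $F_i(\cdot,\omega)$ is assumed to be convex.* We write $[n]=\{1,\dots,n\}$, $\mathbf 1_A$ for the indicator vector of $A$, and $\simeq$ for homotopy equivalence. Norms are Euclidean or spectral. Homology has integer coefficients, and $b_k$ is the rank of $H_k$.

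## 2. Equivalence between $\mathcal F$ and a cubical complex

Put $C_i:=\{x\mid F_i(x,\omega)\le0\ \ \forall\omega\in\Omega\}$. An inequality used to define $C_i$ is said to have *label* $i$. A vector $x\ge0$ is feasible exactly when $x\in C_i$ for every $i$ in its support. Any $n$ polyhedra arise as the sets $C_i$ of an affine $F$ with finitely many scenarios.

Let $X\subseteq\mathbb R^n$ be closed and convex. We take $X=\mathbb R^n$ unless otherwise stated. For $A\subseteq B\subseteq[n]$, define

$$P_{A,B}:=\{x\in X\mid x\ge0,\ \ x_i=0\ (i\notin A),\ \ x\in C_i\ (i\in B)\},$$

$$Q_{A,B}:=\{t\in[0,1]^n\mid t_i=1\ (i\in A),\ \ t_i=0\ (i\notin B)\}.$$

If $Q_{A',B'}\subseteq Q_{A,B}$, then $P_{A',B'}\supseteq P_{A,B}$. Hence the faces $Q_{A,B}$ with $P_{A,B}\neq\emptyset$ form a subcomplex $\mathcal K$ of the cube.

The nerve of a finite family of sets is the simplicial complex of its subfamilies with nonempty intersection. We use the following known facts.

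**Lemma 2.1.** (i) ([4]) *A finite union of closed convex sets in $\mathbb R^n$ is homotopy equivalent to their nerve. An equivalence is obtained by choosing a point in each nonempty intersection and extending affinely over the barycentric subdivision of the nerve.*

(ii) ([5]) *If a finite complex is covered by subcomplexes whose nonempty intersections are all contractible, then it is homotopy equivalent to their nerve.*

(iii) ([17]) *The nerve of finitely many convex sets in $\mathbb R^a$ has no reduced homology in dimensions $\ge a$.*

**Theorem 2.2.** *We have $\mathcal F\cap X\simeq\mathcal K$. If $X$ and the $C_i$ are replaced by smaller closed convex sets without changing $\mathcal K$, the inclusion of the new region in the old one is a homotopy equivalence.*

*Proof.* The closed convex sets $P_{S,S}$, $S\subseteq[n]$, have union $\mathcal F\cap X$. For a nonempty collection $\mathcal S$ of subsets of $[n]$, put $A=\bigcap\mathcal S$ and $B=\bigcup\mathcal S$. Then $\bigcap_{S\in\mathcal S}P_{S,S}=P_{A,B}$.

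Cover $\mathcal K$ by the sets $W_S:=\{t\in\mathcal K\mid \|t-\mathbf 1_S\|_\infty\le\frac12\}$, which are subcomplexes of its barycentric subdivision. We have

$$\bigcap_{S\in\mathcal S}W_S=\{t\in\mathcal K\mid t_i\ge\tfrac12\ (i\in A),\ \ t_i=\tfrac12\ (i\in B\setminus A),\ \ t_i\le\tfrac12\ (i\notin B)\}.$$

The smallest face of the cube containing a point of this set also contains $Q_{A,B}$. So the intersection is nonempty exactly when $Q_{A,B}\subseteq\mathcal K$, and it is then star-shaped about the center of $Q_{A,B}$. The two covers therefore have the same nerve, and Lemma 2.1 gives the first statement. For the second, choose the points in Lemma 2.1(i) from the smaller sets. ∎

**Remark 2.3.** Suppose we add finitely many labelled inequalities $r^Tx\le\beta$, with the vectors $r$ fixed. If all right-hand sides $\beta$ are large enough, then $\mathcal K$ does not change. Indeed, it suffices that one chosen point of each nonempty $P_{A,B}$ satisfy them.

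## 3. Bounds on the Betti numbers

Set $\tau(n,k,a):=\binom na\binom{n-a-1}{k}$.

**Theorem 3.1.** (i) *For every closed convex $X$, the set $\mathcal F\cap X$ has at most $2^n$ components and its Betti numbers sum to at most $3^n$. For $k\ge1$, we have $H_k(\mathcal F\cap X)=0$ if $n\le2k$, and otherwise*

$$b_k(\mathcal F\cap X)\le\sum_{a=k}^{n-k-1}\tau(n,k,a).\tag{3.1}$$

(ii) *Whenever $1\le k\le a\le n-k-1$, there is an affine $F$ with finitely many scenarios such that $b_k(\mathcal F)=\tau(n,k,a)$.*

*Proof.* (i) The cube has $2^n$ vertices and $3^n$ faces, which gives the first two bounds.

Now build $\mathcal K$ by running through its vertices $\mathbf 1_A$ in order of decreasing $|A|$, each time adding all its faces of the form $Q_{A,B}$. Let

$$L_A:=\{J\subseteq[n]\setminus A\mid Q_{A,A\cup J}\subseteq\mathcal K\}.$$

This is a simplicial complex. The union of the added faces consists of the points $\mathbf 1_A+t$ with $0\le t\le\mathbf 1$ and $\operatorname{supp}t\in L_A$. It meets the earlier complex where $\max_jt_j=1$, and that set is homeomorphic to $L_A$. So the step attaches a cone over $L_A$, and its relative homology in dimension $k$ is $\tilde H_{k-1}(L_A)$.

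Put $a=|A|$. The complex $L_A$ is the nerve of the convex sets $P_{A,A\cup\{j\}}\subseteq\mathbb R^A$, $j\notin A$. By Lemma 2.1(iii), $\tilde H_{k-1}(L_A)=0$ if $a<k$. Also, $L_A$ lies in a simplex with $n-a$ vertices. The group of reduced $(k-1)$-cycles of that simplex is zero if $n-a\le k$, and has rank $\binom{n-a-1}k$ otherwise. Thus only the steps with $k\le a\le n-k-1$ contribute. The exact sequences of the successive pairs give the remaining assertions.

(ii) For disjoint $A,J\subseteq[n]$ with $|A|=a$ and $|J|=k$, write

$$\prod_{j\in J}(s+j)=s^k+c_1s^{k-1}+\dots+c_k .$$

Let $p_{A,J}$ be the vector with support $A$ whose first $k$ nonzero entries are $c_1,\dots,c_k$ and whose other nonzero entries are $1$. Let $C_j$ be the convex hull of the points $p_{A,J}$ with $j\in A\cup J$, together with all the points $\mathbf 1_{A'}$ with $|A'|=a+1$.

All these points are nonnegative. Hence $C_j\cap\mathbb R^A$ is the convex hull of those generators of $C_j$ that are supported in $A$. We can now read off $\mathcal K$.

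- If $|A|>a$, every $Q_{A,B}$ is a face. These faces form a complex $\mathcal K^+$ that is star-shaped about $\mathbf 1$.
- If $|A|<a$, the only face $Q_{A,B}$ is the origin, which is an isolated vertex.
- If $|A|=a$, the points $p_{A,J}$ show that $L_A$ contains every $J\subseteq[n]\setminus A$ with $|J|\le k$. For $j\notin A$, each point of $C_j\cap\mathbb R^A$ encodes a monic polynomial of degree $k$ vanishing at $-j$. So $L_A$ contains no larger set.

For $|A|=a$, the complex $L_A$ is therefore the $(k-1)$-skeleton of a simplex with $n-a$ vertices. This is homotopy equivalent to a wedge of $\binom{n-a-1}k$ spheres of dimension $k-1$. Attaching the $\binom na$ cones to the contractible complex $\mathcal K^+$ gives a wedge of $\tau(n,k,a)$ spheres of dimension $k$. ∎

Thus (3.1) is sharp within a factor $n$. Taking $a=k=\lfloor n/3\rfloor$ for $n\ge3$ and using Stirling's formula gives $b_k\ge c\,3^n/n$ with an absolute constant $c>0$. The bound $2^n$ is attained by the two scenarios $x-\mathbf 1$ and $\mathbf 1-x$. Since $\theta$ is convex and lower semicontinuous, part (i) also applies to the level sets $\{x\in\mathcal F\mid\theta(x)\le c\}$ studied in [13].

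## 4. Contractibility of the feasible region

In this section and the next, we suppose that

$$F(x,\omega)=M(\omega)x+q(\omega)$$

with $M$ and $q$ continuous.

Recall that a matrix $\bar M$ is *semimonotone* if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(\bar Mx)_i\ge0$. This class contains the positive semidefinite matrices. It is closed under transposition and under taking principal submatrices [8, Section 3.9].

**Definition 4.1.** The *row-wise convex hull* $\mathcal R$ consists of the matrices whose $i$th row is, for each $i$, a convex combination of $i$th rows of matrices $M(\omega)$. The weights may depend on $i$. Let $m$ be the least order of a principal submatrix of a member of $\mathcal R$ that is not semimonotone. If there is none, put $m=\infty$.

Mixing rows in this way is familiar from vertical complementarity problems [16]. Semimonotonicity of all members of an interval family is studied in [11].

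**Theorem 4.2.** *For every $q$, the region $\mathcal F$ is homotopy equivalent to a finite CW complex made of one base point and further cells of dimension at most $n-m$. In particular, it is contractible if $m=\infty$.*

*Proof.* (i) We first reduce to a finite system in general position. Add, for each $i$, the inequality $x_i\le\Lambda$ with label $i$. For large $\Lambda$ this preserves $\mathcal K$, by Remark 2.3. By compactness, each empty $P_{A,B}$ is already made empty by these bounds and finitely many of the other inequalities. So $\mathcal K$ is the complex of a finite system

$$r_\alpha^Tx\le\beta_\alpha\quad\text{with label } i(\alpha),$$

in which $r_\alpha^T$ is row $i(\alpha)$ of $I$ or of some $M(\omega)$, and every $P_{A,B}$ is bounded.

Small increases of the $\beta_\alpha$ preserve $\mathcal K$, again by compactness. Choose them generically. Then, at every point, the hyperplanes $r_\alpha^Tx=\beta_\alpha$ and $x_j=0$ passing through it have linearly independent normals. Call a point a *node* if it lies on $n$ of these hyperplanes. Choose $c>0$ in $\mathbb R^n$ generically, so that $c^Tx$ takes different values at different nodes and $c$ is not in the span of fewer than $n$ of the normals.

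(ii) For each face $Q_{A,B}$ of $\mathcal K$, the function $c^Tx$ has a unique minimizer $x(A,B)$ on $P_{A,B}$, and it is a node. Passing to a subface does not increase the minimum. We may therefore build $\mathcal K$ by taking these nodes $x$ in order of increasing $c^Tx$, each time adding all faces with $x(A,B)=x$.

Fix such a node $x$. Let $S$ be its support, $T:=\{\alpha\mid r_\alpha^Tx=\beta_\alpha\}$, and $R:=\{i(\alpha)\mid\alpha\in T\}$. Then $|T|=|S|$, and there are unique $\mu$ and $\lambda$ with

$$c+\sum_{\alpha\in T}\mu_\alpha r_\alpha=\lambda,\qquad\lambda_S=0.\tag{4.1}$$

By the choice of $c$, all $\mu_\alpha$ and all $\lambda_j$ with $j\notin S$ are nonzero. The optimality conditions of linear programming show that all $\mu_\alpha$ are positive, and that $x(A,B)=x$ holds exactly when

- $S\subseteq A$ and $R\subseteq B$;
- $x$ satisfies all inequalities with labels in $B$;
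- $\lambda_j>0$ for all $j\in A\setminus S$.

These conditions are separate for each coordinate. Hence the relative interiors of the added faces fill a product $\prod_j\Sigma_j$ of subsets of $[0,1]$. For $j\in S$ we have $\Sigma_j=\{1\}$. For $j\notin S$, the factor is $\{0\}$ if $x$ violates an inequality with label $j$, which can happen only when $j\notin R$. In the remaining cases it is as follows.

| | $\lambda_j>0$ | $\lambda_j<0$ |
|---|---|---|
| $j\notin R$ | $[0,1]$ | $[0,1)$ |
| $j\in R$ | $(0,1]$ | $(0,1)$ |

The closure $Q$ of this product is a face of $\mathcal K$, and $Q$ meets the earlier complex exactly in $Q\setminus\prod_j\Sigma_j$.

If some factor is half-open, this intersection is a union of facets of $Q$ that includes one facet and omits the opposite one. It is contractible, so the step does not change the homotopy type. If no factor is half-open, the intersection is $\partial[0,1]^k\times[0,1]^{k'}$ for some $k'$, where $k=|R\setminus S|$. The step then attaches a $k$-cell, up to homotopy.

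(iii) The first node is $x=0$. It has $R=\emptyset$ and $\lambda=c$, and it supplies the base point.

Suppose that a node $x\ne0$ attaches a $k$-cell. Then $R\neq\emptyset$, and $\lambda_j<0$ for $j\in R\setminus S$. By (4.1), the vector $\sum_\alpha\mu_\alpha r_\alpha=\lambda-c$ is negative on $R$. It stays negative there when we discard the terms that come from the added bounds, because those terms are nonnegative.

Group the remaining terms by label. We obtain a nonempty $R'\subseteq R$, a positive vector $\bar\mu\in\mathbb R^{R'}$ and a matrix $\bar M\in\mathcal R$ with $\bar M_{R'R'}^T\bar\mu<0$. Hence $\bar M_{R'R'}$ is not semimonotone, and

$$m\le|R'|\le|T|=|S|\le n-k .$$

This is the required bound on $k$. ∎

**Remark 4.3.** Step (ii) is a piecewise linear counterpart of the cell attachment in [9]. The reduction in step (i) removes the need for finiteness or a constraint qualification. Step (iii) relates the dimension of a cell to the matrices.

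**Theorem 4.4.** *For a given $M(\cdot)$, the following are equivalent:*

(a) *$\mathcal F$ is contractible for every continuous $q$;*

(b) *$\mathcal F$ is connected for every continuous $q$;*

(c) *every matrix in $\mathcal R$ is semimonotone.*

*Proof.* Theorem 4.2 shows that (c) implies (a), and (a) clearly implies (b).

Suppose that (c) fails. Take $\bar M\in\mathcal R$ and a nonzero $\hat x\ge0$ such that $\bar M\hat x$ is negative on $S:=\operatorname{supp}\hat x$. Define $q_i(\omega):=-(M(\omega)\hat x)_i$ for $i\in S$, and $q_i(\omega):=1$ for $i\notin S$. Then $\hat x\in\mathcal F$.

Average the constraints with label $i$ using the weights that define row $i$ of $\bar M$. We find that every $x\in\mathcal F$ satisfies $x\circ(\bar Mx+\bar q)\le0$, where $\bar q_i=-(\bar M\hat x)_i$ on $S$ and $\bar q_i=1$ elsewhere. Since $\bar q>0$, the origin is an isolated point of $\mathcal F$. So (b) fails. ∎

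**Example 4.5.** In Examples 4.7 and 4.8 of [13], the members of $\mathcal R$ have the forms

$$\begin{pmatrix}1&-\omega_1&0\\-\omega_2&2&\omega_2\\0&\omega_3&3\end{pmatrix},\qquad\begin{pmatrix}1&\omega_1\\\omega_2&2\end{pmatrix},\qquad\omega_i\in[0,1].$$

In both cases $(\bar Mx)_i\ge0$ at a largest component $x_i$ of any $x\ge0$. Both test problems therefore have contractible feasible regions, for every $q$.

## 5. The case where the matrices are well conditioned

We now assume that

$$\|M(\omega)-I\|\le\varepsilon\quad\text{for all }\omega\in\Omega,\qquad0<\varepsilon<1.\tag{5.1}$$

Every $M(\omega)$ is then positive definite. Multiplying $F(\cdot,\omega)$ by a positive number does not change $\mathcal F$. Thus, for symmetric positive definite matrices, (5.1) amounts to bounding the condition numbers by $\kappa=(1+\varepsilon)/(1-\varepsilon)$.

Our constructions distribute the rows of a nearly singular matrix among well-conditioned ones, by means of the following lemma.

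**Lemma 5.1.** *Let $I_1,\dots,I_r$, with $r\ge2$, partition the coordinates of a unit vector $d$. Let $d_{(\ell)}$ agree with $d$ on $I_\ell$ and vanish elsewhere, and suppose that $\|d_{(\ell)}\|^2=1/r$ for each $\ell$. Then there are symmetric matrices $E_\ell$ with $\|E_\ell\|=1/\sqrt r$ and $E_\ell d=d_{(\ell)}$, such that the rows of $E_\ell$ indexed by $I_\ell$ are those of $dd^T$.*

*Proof.* Put $d'=d-d_{(\ell)}$ and

$$E_\ell:=d_{(\ell)}d_{(\ell)}^T+d_{(\ell)}d'^T+d'd_{(\ell)}^T-\frac{d'd'^T}{r-1}.$$

The assertions about the rows and about $E_\ell d$ follow by multiplication. In the orthonormal basis formed from $d_{(\ell)}$ and $d'$, the nonzero block of $E_\ell$ is

$$\frac1r\begin{pmatrix}1&\sqrt{r-1}\\\sqrt{r-1}&-1\end{pmatrix}.$$

Its eigenvalues are $\pm1/\sqrt r$. ∎

### 5.1. Homology in a given dimension

**Theorem 5.2.** *Let $n\ge1$, $k\ge0$ and $N\in\{1,2,\dots,\infty\}$. There is a problem in $\mathbb R^n$ with at most $N$ scenarios that satisfies (5.1) and has $\tilde H_k(\mathcal F)\ne0$ if and only if*

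$$n\ge2k+1\qquad\text{and}\qquad\varepsilon^2\min\{N,n-k\}>1.\tag{5.2}$$

*When (5.2) holds, the matrices can be chosen symmetric, with $\mathcal F\simeq S^k$. If $\varepsilon^2\min\{N,n\}\le1$, then $\mathcal F$ is always contractible.*

*Proof.* (i) The first condition is necessary by Theorem 3.1. For the second, let $\bar M\in\mathcal R$, and let $h$ be supported in $R\subseteq[n]$. Then

$$\sum_{i\in R}\big((\bar M-I)h\big)_i^2\le\sum_{i\in R}\sup_\omega\big((M(\omega)-I)h\big)_i^2\le\varepsilon^2\min\{N,|R|\}\,\|h\|^2 .$$

The factor $|R|$ comes from bounding each term separately, and the factor $N$ from replacing the supremum by a sum over $\omega$.

So $\bar M_{RR}$ is positive semidefinite whenever $\varepsilon^2\min\{N,|R|\}\le1$. If the second condition in (5.2) fails, it follows that $m>n-k$, and Theorem 4.2 gives $\tilde H_k(\mathcal F)=0$. For $k=0$ we get $m=\infty$, which proves the last statement.

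(ii) Assume (5.2). Put $g:=n-k\ge k+1$ and $r:=\min\{N,g\}\ge2$. Partition $[g]$ into nonempty sets $I_1,\dots,I_r$, and choose $d>0$ in $\mathbb R^g$ as in Lemma 5.1. Write $w_i:=d_i^2$. Fix $0<\delta\le\min_iw_i$ with $(1+\delta)/\sqrt r<\varepsilon$.

The variables are $(x,y)\in\mathbb R^g\times\mathbb R^k$. We put $\xi_i:=x_i/d_i$ and $s:=d^Tx=\sum_iw_i\xi_i$. Consider the $k$-dimensional space

$$Z:=\Big\{\zeta\in\mathbb R^g\ \Big|\ \sum_iw_i\zeta_i=0,\ \ \zeta_i=0\ (i>k+1)\Big\}.$$

For $j\in[k+1]$, let $\zeta^j\in Z$ be the vector with $\zeta^j_i=1$ for all $i\in[k+1]\setminus\{j\}$. Choose an affine bijection $\varphi:\mathbb R^k\to Z$ such that every $\zeta^j$ has a nonnegative preimage. Its linear part can be taken as small as we wish, since a translation then gives the sign condition.

Give the coordinates of $y$ no labelled inequalities. Give $i\in[g]$ the single inequality

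$$\sigma_i:=(1+\delta)s-\delta-\varphi_i(y)-\xi_i\ge0,\tag{5.3}$$

and denote the resulting region by $\mathcal F_0$. We show that $\mathcal F_0\simeq S^k$.

Write $\mathcal F_0=\mathcal F'\cup P$. Here $\mathcal F'$ consists of the points of $\mathcal F_0$ with some $\xi_i=0$, and $P$ is the polyhedron of nonnegative points satisfying all of (5.3).

On $\mathcal F'$, replace $\xi$ by $\max\{\xi-t\mathbf 1,0\}$, with $t$ running from $0$ to $\|\xi\|_\infty$. A coordinate that stays positive decreases by $t$. Meanwhile $(1+\delta)s$ decreases by at most $(1+\delta)(1-\min_iw_i)t\le t$. Feasibility is preserved, so $\mathcal F'$ deforms onto $\{0\}\times\mathbb R^k_+$ and is contractible.

On $P$ we have $\sum_iw_i\sigma_i=\delta(s-1)$. Hence $s\ge1$ and $\sigma_i\le s-1$, which gives

$$\xi_i=s+\delta(s-1)-\varphi_i(y)-\sigma_i\ge1-\varphi_i(y).$$

So $\xi_i=0$ forces $\varphi_i(y)\ge1$. This is impossible for $i>k+1$, and it cannot hold for all $i\in[k+1]$ at once. On the other hand, $\varphi(y)=\zeta^j$ and $\xi=\mathbf 1-\zeta^j$ give a point of $P$ with $\xi_i=0$ for all $i\in[k+1]\setminus\{j\}$.

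The nerve of the sets $P\cap\{\xi_i=0\}$ is therefore the boundary of a $k$-simplex. Thus $P\cap\mathcal F'\simeq S^{k-1}$, where $S^{-1}=\emptyset$. The union of the two contractible polyhedral sets $\mathcal F'$ and $P$ is homotopy equivalent to the suspension of their intersection, which is $S^k$.

(iii) It remains to realize (5.3) with $r$ scenarios. Let $D$ be the linear part of $y\mapsto d\circ\varphi(y)$, chosen with $\|D\|\le\varepsilon-(1+\delta)/\sqrt r$. Define

$$M(\ell):=\begin{pmatrix}I-(1+\delta)E_\ell&D\\D^T&I\end{pmatrix},\qquad\ell\in[r].$$

These matrices are symmetric and satisfy (5.1). For $i\in I_\ell$, put $q_i(\ell):=d_i(\delta+\varphi_i(0))$. Then component $i$ of $F(\cdot,\ell)$ equals $-d_i\sigma_i$. Set all other entries of $q(\ell)$ equal to $-\Lambda$. For large $\Lambda$, Remark 2.3 and Theorem 2.2 give $\mathcal F\simeq\mathcal F_0\simeq S^k$. ∎

### 5.2. Arbitrary homotopy types

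**Theorem 5.3.** *Let $N$ be finite with $N\varepsilon^2>1$, and let $\Delta$ be a nonempty finite simplicial complex. For some $n$, there is a problem with $N$ scenarios and symmetric matrices satisfying (5.1) such that (1.1) has a solution and $\mathcal F\simeq\Delta$.*

*Proof.* (i) We first realize $\Delta$ by one scenario, without any condition on the spectrum. After a barycentric subdivision, the simplices of $\Delta$ are the independent sets of a graph $G$ on its vertex set $V$. Let $p=|V|$, fix $v_0\in V$, and define

$$f_v(z):=(p+1)\sum_{w\sim v}z_w-\sum_{w\in V}z_w+q^\circ_v,\qquad q^\circ:=\mathbf 1-e_{v_0},$$

where $\sim$ denotes adjacency in $G$.

For $A\ne\emptyset$, we claim that $P_{A,B}\ne\emptyset$ exactly when some $w\in A$ has no neighbor in $B$. If there is such a $w$, then $e_w\in P_{A,B}$. Conversely, let $z\in P_{A,B}$. If $z\neq0$ and $z_w$ is a largest component, then $f_v(z)\ge z_w>0$ for every neighbor $v$ of $w$, so no neighbor is in $B$. If $z=0$, then $A=B=\{v_0\}$. This proves the claim. For $A=\emptyset$, the condition is $B\subseteq\{v_0\}$.

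Hence $\mathcal K$ is the union of the faces

$$\{t\in[0,1]^V\mid t_w=1,\ t_v=0\ (v\sim w)\},\qquad w\in V,$$

together with one pendant edge from $e_{v_0}$ to the origin. The nerve of these faces is $\Delta$, so $\mathcal K\simeq\Delta$.

Append a coordinate $z_0$ with $f_0:=0$. This multiplies the region by $\mathbb R_+$. We now have $f(z)=M^\circ z+q^\circ$, where $M^\circ$ is symmetric, $M^\circ e_0=0$, $q^\circ\ge0$ and $q^\circ_0=0$. Its feasible region $\mathcal F^\circ$ satisfies $\mathcal F^\circ\simeq\Delta$.

(ii) Take $N$ copies $x=(x^1,\dots,x^N)$ of the variable, with mean $z$. Fix $\gamma>0$ and give the coordinate $x^\ell_v$ the single inequality

$$x^\ell_v-z_v+\gamma f_v(z)\le0.\tag{5.4}$$

Let $\mathcal F_0$ be the resulting region, and let $x\in\mathcal F_0$.

If $z_v>0$, then (5.4) for the largest of the $x_v^\ell$ gives $f_v(z)\le0$. Thus $z\in\mathcal F^\circ$. It also follows that (5.4) holds for this $v$ and every $\ell$, including those with $x_v^\ell=0$. If $z_v=0$, all the $x_v^\ell$ vanish.

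Therefore the segment from $x$ to $(z,\dots,z)$, along which the mean is constant, stays in $\mathcal F_0$. Conversely, $(z,\dots,z)\in\mathcal F_0$ for every $z\in\mathcal F^\circ$. So $\mathcal F_0$ deformation retracts onto a copy of $\mathcal F^\circ$.

(iii) Apply Lemma 5.1 with $d=\mathbf 1/\sqrt N$ and $I_\ell=\{\ell\}$. Let $c_\ell$ be the indicator vector of all coordinates outside the $\ell$th copy, and put

$$M(\ell):=I-E_\ell\otimes I+\gamma\,dd^T\otimes M^\circ+\gamma\,c_\ell c_\ell^T .$$

These matrices are symmetric. They satisfy (5.1) for small $\gamma$, since $1/\sqrt N<\varepsilon$. For $h:=\mathbf 1\otimes e_0$ we have

$$M(\ell)h=(\mathbf 1-e_\ell)\otimes e_0+\gamma(N-1)c_\ell .$$

This vector vanishes on the $\ell$th copy and is positive elsewhere. Define

$$F(x,\ell):=M(\ell)(x-\Lambda h)+\gamma\,e_\ell\otimes q^\circ .$$

The components in the $\ell$th copy are the left-hand sides of (5.4). The constant terms of all other components tend to $-\infty$ as $\Lambda\to\infty$. For large $\Lambda$, Remark 2.3 and Theorem 2.2 give $\mathcal F\simeq\mathcal F_0\simeq\Delta$.

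Finally, $F(\Lambda h,\ell)=\gamma e_\ell\otimes q^\circ$ is nonnegative and orthogonal to $h$. So $\Lambda h$ solves (1.1). ∎

For $N\ge2$ symmetric positive definite scenarios, Theorems 5.2 and 5.3 place the transition at the condition number

$$\kappa_N=\frac{\sqrt N+1}{\sqrt N-1}.$$

Up to and including $\kappa_N$, the region is contractible in every dimension. Beyond it, every finite homotopy type occurs. In particular, $\kappa_2=3+2\sqrt2$.

## 6. Consequences for the sampling and penalty method

We return to $F$ with convex components and assume that $\Omega$ is compact. Let $\omega_1,\omega_2,\dots$ be independent samples, and let $\mathcal F_\nu$ be the region defined by the first $\nu$ of them. With $v:=\max\{F,0\}$ and $\rho_\nu\to\infty$, the subproblem of [13] is

$$\min_{x\ge0}\ \frac1\nu\sum_{\ell=1}^\nu\Big(\|u(x,\omega_\ell)\|^2+\rho_\nu\|x\circ v(x,\omega_\ell)\|^2\Big).\tag{6.1}$$

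**Theorem 6.1.** *Fix a box $X=[0,\Lambda]^n$ that meets every nonempty $P_{A,B}$. The following hold with probability one.*

(i) *For all large $\nu$, we have $\mathcal F_\nu\cap X\simeq\mathcal F$.*

(ii) *For each bounded component $\Gamma$ of $\mathcal F$, problem (6.1) has, for all large $\nu$, a local minimizer $x^\nu$ such that $\{x^\nu\}$ is bounded and its accumulation points minimize $\theta$ over $\Gamma$.*

*Proof.* (i) Suppose that $P_{A,B}=\emptyset$. Each $x\in X$ supported in $A$ then has $F_i(x,\omega)>0$ for some $i\in B$ and some $\omega$. By continuity this persists on a product neighborhood $U\times U'$ of $(x,\omega)$, and $U'$ has positive probability. Finitely many of the sets $U$ cover $X\cap\mathbb R^A$, and almost surely the sample eventually meets each corresponding $U'$. The sampled version of $P_{A,B}$ then misses $X$. A nonempty $P_{A,B}$ meets $X$ and is contained in its sampled version. Hence the two cubical complexes eventually agree, and Theorem 2.2 applies.

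(ii) Since $\mathcal F$ is a finite union of closed convex sets, $\Gamma$ has a compact neighborhood $W$ in $\mathbb R^n_+$ with $W\cap\mathcal F=\Gamma$. Let $x^\nu$ minimize the objective of (6.1) over $W$.

By the uniform law of large numbers, the sample means of $\|u\|^2$ and $\|x\circ v\|^2$ converge uniformly on $W$, almost surely. Their limits are $\theta$ and a continuous function whose zero set in $W$ is $\Gamma$. The sampled penalty vanishes on $\Gamma$. Comparing $x^\nu$ with any point of $\Gamma$ shows that every accumulation point lies in $\Gamma$ and minimizes $\theta$ there. Hence $x^\nu$ eventually lies in the interior of $W$ relative to $\mathbb R^n_+$, and is a local minimizer of (6.1). ∎

**Example 6.2.** Let $\kappa>3+2\sqrt2$. Theorem 5.2 gives a problem in $\mathbb R^2$ with two symmetric positive definite scenarios, condition numbers at most $\kappa$, and $\mathcal F\simeq S^0$. Its region is bounded, since feasible points satisfy $x^TF(x,\omega)\le0$. For even $n$, the direct sum of $n/2$ copies still has two scenarios and the same bound $\kappa$. Its region has $2^{n/2}$ components. Almost surely, (6.1) then has at least $2^{n/2}$ local minimizers for all large $\nu$.

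## 7. Conclusions

For $F$ with convex components, we have modelled the feasible region of (1.2) by a subcomplex of the cube and bounded its Betti numbers, sharply within a factor $n$. For affine $F$, contractibility for all $q$ is governed by semimonotonicity of the row-wise convex hull. Under (5.1), condition (5.2) says exactly when homology of each dimension can occur.

The exact maximum of $b_k$ for $k\ge1$ is not determined here. The extremal examples of Theorem 3.1(ii) use many scenarios, and we do not know the largest exponential growth rate of the Betti numbers when the number of scenarios is fixed.
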